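# No choice of dual stepsizes gives fixed-penalty three-block ADMM a polynomial worst-case rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao [Gao] showed that alternating the sign of the dual stepsize makes multi-block ADMM converge on nonsingular linear systems. We ask whether some choice of dual stepsizes also restores what two-block ADMM guarantees: a polynomial rate in terms of the initial distance to a solution, independent of conditioning. For the direct method, with one scalar dual step per sweep and a fixed penalty, the answer is no. We construct a three-block linear system with $O(\log^2K)$ variables on which the first $K$ residuals are all $\Omega(\log^{-3}K)$, simultaneously for every real sequence of dual stepsizes. This covers negative, long, random and adaptive stepsizes. Reaching residual $\varepsilon$ therefore takes $\exp(\Omega(\varepsilon^{-1/3}))$ iterations in the worst case. On linear systems, the best iterate of Gao's rule reaches it within $\exp(O(\varepsilon^{-2}))$. We extend the lower bound to penalties that grow at most polynomially and never drop by more than a constant factor. For penalties in a fixed interval $[1,B]$, we also give a convex problem on which no averaging of the iterates helps.

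## 1 Introduction and background

Stepsizes alone can change the behavior of an algorithm. Shugart and Altschuler [SA25] used negative stepsizes to make gradient descent-ascent converge. Gao [Gao] carried this idea to the *alternating direction method of multipliers* (ADMM), and also remarked that it did not seem to improve performance. A scalar example shows what the difficulty is.

Apply ADMM with penalty $1$ and dual stepsizes $\gamma_k$ to a linear system. Along an eigenvector of the Gauss-Seidel iteration with eigenvalue $1-q$, the residual $r_k$ and the multiplier $\lambda_k$ satisfy

$$r_k=r_{k-1}-q(\lambda_{k-1}+r_{k-1}),\qquad \lambda_k=\lambda_{k-1}+\gamma_kr_k .$$

With two blocks $q$ is real, but with three blocks it need not be. Suppose $|q|$ is small and the only initial error is in the multiplier: $r_0=0$ and $\lambda_0=-1$.

**Three stepsize rules.** If $\gamma_k=1$, the characteristic roots are $1-q\pm \mathrm i\sqrt{q(1-q)}$. For $q\in(0,1)$ this gives $|r_k|\le\sqrt q$ for all $k$. For small $q$ on a nonreal ray, one root lies outside the unit disc. If $\gamma_k=0$, then $r_k=1-(1-q)^k$. If $\gamma_k$ alternates between $1$ and $-1$, then $r_{2j}=2jq(1-q)^j$.

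The example suggests two things.

1. Two-block ADMM is insensitive to conditioning because its dual steps keep the residual of a slow mode small at all times.
2. The other two rules avoid divergence, but they let the residual reach order one at time $k\approx1/|q|$. A system with one mode at every time scale would keep them inaccurate for very long.

Many other schedules exist, and a rule may also react to the iterates. This leads to the question of this paper.

*Can any choice of dual stepsizes make three-block ADMM as reliable as two-block ADMM?*

### 1.1 Multi-block ADMM

For closed proper convex functions $f_i$, consider

$$\min_x\ f(x):=\sum_{i=1}^3f_i(x_i)\quad\text{subject to}\quad Ax:=\sum_{i=1}^3A_ix_i=b .$$

Let $\mathcal L_\rho(x,\lambda):=f(x)+\langle\lambda,Ax-b\rangle+\frac\rho2\|Ax-b\|^2$. Direct ADMM with penalties $\rho_k>0$ and dual stepsizes $\gamma_k\in\mathbb R$ is

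$$\begin{aligned}
x_i^{k}&=\arg\min_{x_i}\ \mathcal L_{\rho_k}(x^k_{<i},x_i,x^{k-1}_{>i},\lambda^{k-1}),\qquad i=1,2,3,\\
\lambda^k&=\lambda^{k-1}+\gamma_k(Ax^k-b).
\end{aligned}\tag{1}$$

The classical method has $\gamma_k=\rho_k=\rho$. Choosing $\gamma_k\in\{0,\rho_k\}$ gives the method of multipliers with a warm-started Gauss-Seidel inner loop and any inner stopping rule.

With two blocks, classical ADMM has residual $O(k^{-1/2})$ [HY15], and its averaged iterates have error $O(1/k)$ [HY12, LMZ15]. The constants depend only on $\rho$, $\|A\|$ and the initial distance to a primal-dual solution.

With three blocks, it can diverge [CHYY16]. No problem-independent interval of small constant dual steps repairs this, even when $A_3=I$ [XW26]. Small or diminishing dual steps do give convergence under error-bound assumptions [HL17, HCW+14], and [XW26] gives a backtracking rule for a strongly convex class. Other remedies change the iteration, by back substitution [HTY12] or random permutation [SLY20]. Slow instances for particular modified methods appear in [XXS19]. We know of no earlier lower bound that holds for all stepsize rules in (1).

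We allow the penalty to vary too. For $B\ge1$, call the penalties *$B$-tame* if

$$\rho_j\le B\rho_k\quad\text{and}\quad\rho_k\le Bk^B\rho_1\qquad\text{for all }1\le j\le k .$$

For a suitable $B$, this includes constant penalties, adaptive penalties confined to a compact positive interval, and increasing penalties of polynomial growth.

**Theorem 1.** *For every $B\ge1$ there are $c,C>0$ with the following property. For every $K\ge2$ there are*

- *a three-block problem with $f=0$, $b=0$, at most $C\log^2K$ variables, and $A$ of full row rank with $\|A\|\le2$, and*
- *a starting point $(x^0,\lambda^0)$ within distance $1$ of the primal-dual solution $(0,0)$,*

*such that for all $B$-tame penalties and all real dual stepsizes, the iterates of (1) satisfy*

$$\|Ax^k-b\|\ \ge\ \frac{c}{\log^3(k+1)}\left(\frac1{\rho_k}+\frac1{\sqrt k}\right),\qquad 1\le k\le K. \tag{2}$$

The instance is fixed before the stepsizes are chosen. So (2) applies to adaptive rules, and even to stepsizes optimized with full knowledge of the instance. For $\rho_k=1$, reaching residual $\varepsilon$ takes $\exp(\Omega(\varepsilon^{-1/3}))$ iterations on a system with $O(\varepsilon^{-2/3})$ variables. Shifting $(x,\lambda)$ turns the instance into a problem with a linear objective, started at zero.

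The $O(1/k)$ rate for two blocks requires averaging. With three blocks, averaging does not remove the obstruction.

**Theorem 2.** *For every $B\ge1$ there are $c,C>0$ with the following property. For every $K\ge2$ there are a three-block convex problem, with at most $C\log^2K$ variables and $\|A\|\le2$, and a starting point within distance $1$ of a primal-dual solution, such that for all penalties $\rho_k\in[1,B]$ and all real dual stepsizes,*

$$f(\bar x)-f^*\ \ge\ \frac{c}{\log^7K}\qquad\text{for every }\bar x\in\operatorname{conv}\{x^0,\dots,x^K\}.$$

Two simple rules show that little is lost in Theorem 1.

**Proposition 3.** *Let $f=0$, $b=0$, $\|A\|\le2$ and $\|(x^0,\lambda^0)\|\le1$. There is an absolute constant $C$ such that:*

*(a) if $\rho_k=\rho$ and $\gamma_k=0$, then $\|Ax^k\|\le C(1/\rho+1/\sqrt k)$;*

*(b) if $\rho_k=1$ and $\gamma_k=(-1)^{k-1}$, then $\min_{1\le k\le K}\|Ax^k\|\le C/\sqrt{\log K}$ for $K\ge2$.*

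The proofs are in **Section 2**. For the worst-case residual on three-block linear systems with a constant penalty, the conclusions are as follows.

- Dual steps of any sign and size gain at most a polylogarithmic factor over never updating the multiplier.
- At penalty $1$, the best possible iteration complexity is $\exp(\varepsilon^{-\Theta(1)})$, compared with $O(\varepsilon^{-2})$ for two blocks.
- The alternating rule of [Gao] attains this order, up to the power of $\varepsilon$ in the exponent.

## 2 Analyzing ADMM with arbitrary dual stepsizes

The hard instances are direct sums of small problems, which we call cells. For a fixed schedule, the residual of a cell is a polynomial in a parameter $q$. We show that this polynomial cannot be very small off the real axis. It follows that, on the scale $|q|\approx1/k$, it is either large or close to a polynomial of degree $O(\log k)$. A polynomial of such low degree cannot be small on all our cells.

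Identify $\mathbb C$ with $\mathbb R^2$, write $\mathbf 1=(1,1)^\top$, and set

$$M:=\begin{pmatrix}2&\mathrm i\\-\mathrm i&2\end{pmatrix},\quad L:=\begin{pmatrix}2&0\\-\mathrm i&2\end{pmatrix},\quad \omega:=\mathbf 1^\top L^{-1}\mathbf 1=1+\frac{\mathrm i}4,\quad \mathbf e:=\frac{L^{-1}\mathbf 1}{\omega}.$$

The eigenvalues of $M$ are $1$ and $3$. We also have

$$\mathbf 1^\top\mathbf e=1,\qquad \tfrac1{\sqrt2}\le\|\mathbf e\|\le1,\qquad \|L^{-1}\|\le\tfrac34,\qquad \|\mathbf 1^\top L^{-1}\|=\tfrac34 .$$

For $0<t\le\frac14$ and $p\ge0$, let $F:=(M-t\mathbf 1\mathbf 1^\top)^{1/2}$. The *cell* $(t,p)$ is the problem

$$\min_{v,u\in\mathbb C^2}\ \frac p2\|v\|^2\quad\text{subject to}\quad Fv+u=0,\qquad\sqrt t\,\mathbf 1^\top v=0, \tag{3}$$

with blocks $v_1$, $v_2$ and $u$. Its constraint matrix has full row rank and squared norm at most $\|M\|+1=4$. Each block has full column rank, so the iterates are unique.

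**Lemma 4.** *Start (1) on (3) with $u^0=-Fv^0$ and with multiplier zero for the first constraint. Let $\lambda_k$ be the multiplier of the second constraint, and put $y_k:=\sqrt t\,v^k$ and $q:=\omega t$. Then the residual of the second constraint is $r_k=\mathbf 1^\top y_k$, and*

$$y_k-y_{k-1}=-q\left(\frac{\lambda_{k-1}}{\rho_k}+r_{k-1}\right)\mathbf e-\frac p{\rho_k}L^{-1}y_k,\qquad\lambda_k=\lambda_{k-1}+\gamma_kr_k. \tag{4}$$

**Proof.** If the first multiplier is zero, the $u$-update gives $u^k=-Fv^k$. The first residual then vanishes, so this multiplier stays zero for any $\gamma_k$.

Put $\Delta=v-v^{k-1}$. Up to a constant, the updates of $v_1$ and $v_2$ minimize in turn

$$\frac p2\|v\|^2+\sqrt t\,\operatorname{Re}\left(\overline{(\lambda_{k-1}+\rho_kr_{k-1})}\,\mathbf 1^\top\Delta\right)+\frac{\rho_k}2\Delta^*M\Delta .$$

Their optimality conditions are

$$\rho_kL(v^k-v^{k-1})+pv^k+\sqrt t\,(\lambda_{k-1}+\rho_kr_{k-1})\mathbf 1=0 .$$

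Multiplying by $\sqrt t\,L^{-1}/\rho_k$ gives (4). □

For the next four lemmas, fix integers $n\ge2$ and $1\le k\le n$. Fix also any real stepsizes, and any penalties with

$$1\le\rho_j\le B^2j^B,\qquad\rho_j\le B\rho_l\qquad(1\le j\le l\le k). \tag{5}$$

With these numbers frozen, (4) makes sense for all complex $q$ and all complex $p$ with $|p|\le1$. We use two initial conditions, each with its own normalized residual:

- *Primal start:* $y_0=\mathbf e$, $\lambda_0=0$, and $P(q,p):=r_k$.
- *Dual start:* $y_0=0$, $\lambda_0=-1$, and $P(q,p):=r_k/(qS_k)$, where $S_k:=\sum_{j\le k}1/\rho_j$.

In both cases $P$ is a polynomial in $q$, it is holomorphic in $p$, and $P(0,0)=1$. The lemmas hold for both starts. Define

$$\eta:=\frac1{60Bn},\qquad\tau:=\frac\eta4,\qquad\ell:=\log(48B^4n^{B+1})>5,$$

and the wedge

$$W:=\{q\in\mathbb C:\ |q|<\eta,\ \operatorname{Im}q>|q|/5\}.$$

The points $\omega\tau$, $\mathrm i\tau$ and $-\bar\omega\tau$ lie in $W$.

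The first estimate rests on the fact that a real dual step does not change $\operatorname{Im}(\bar r\lambda)$. This is the Green identity from the classical theory of Jacobi matrices and strings [Atk64].

**Lemma 5.** *If $q\in W$ and $|p|\le\eta$, then $|P(q,p)|\ge e^{-\ell}$.*

**Proof.** Let $d_j:=r_j-r_{j-1}$ and

$$E:=\sum_{j=1}^k\rho_j|d_j|^2,\qquad h:=\sqrt{\rho_k}\,|r_k|,\qquad Z:=h+\sqrt{nE},\qquad Y:=\max_{0\le j\le k}\|y_j\| .$$

Summing increments backwards from $k$ and using (5), we get

$$\sqrt{\rho_j}\,\max\{|r_{j-1}|,|r_j|\}\le\sqrt B\,Z\qquad(1\le j\le k). \tag{6}$$

The vector $y_j-r_j\mathbf e$ vanishes at $j=0$. By (4), its increments are $-\frac p{\rho_j}(I-\mathbf e\mathbf 1^\top)L^{-1}y_j$, which have norm at most $2\eta Y$. Hence $Y\le\sqrt BZ+2\eta nY$, and so $Y\le2\sqrt BZ$.

Multiplying the first equation of (4) by $\rho_j\mathbf 1^\top$ gives

$$-q\lambda_{j-1}=\rho_jd_j+\epsilon_j,\qquad\epsilon_j:=q\rho_jr_{j-1}+p\,\mathbf 1^\top L^{-1}y_j . \tag{7}$$

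By (6) and the bound on $Y$, we have $|\epsilon_j|\le3\eta\sqrt{B\rho_j}\,Z$.

Since $\gamma_j$ is real, $\operatorname{Im}(\bar r_j\lambda_j)=\operatorname{Im}(\bar r_j\lambda_{j-1})$. Since $r_0$ and $\lambda_0$ are real, telescoping yields

$$\operatorname{Im}(\bar r_k\lambda_{k-1})=\sum_{j=1}^k\operatorname{Im}(\bar d_j\lambda_{j-1}).$$

Substitute (7), multiply by $|q|$, and use $|q|\operatorname{Im}(-1/q)>\frac15$. This gives

$$\begin{aligned}
\frac E5&\le|r_k|\,|\rho_kd_k+\epsilon_k|+\sum_{j=1}^k|d_j||\epsilon_j|\\
&\le h\sqrt E+3\eta\sqrt B\,Z^2\ \le\ h\sqrt E+\frac{h^2+E}{10}.
\end{aligned}$$

Therefore $\sqrt E\le11h$ and $Z\le12\sqrt n\,h$, so that

$$Y\le24\sqrt{Bn\rho_k}\,|r_k|. \tag{8}$$

For the primal start, $Y\ge\|\mathbf e\|\ge\frac12$. For the dual start, $(I+\frac p{\rho_1}L^{-1})y_1=q\mathbf e/\rho_1$ gives $Y\ge|q|/(2\rho_1)$, and $S_k\le n$. In both cases, (8) and (5) imply

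$$|P(q,p)|\ge\frac1{48\rho_1n\sqrt{Bn\rho_k}}\ge e^{-\ell}.\qquad\square$$

Next we locate the zeros when $p=0$. Write $P(q):=P(q,0)$.

**Lemma 6.** *We have $P(q)=\prod_j(1-q\zeta_j)$, where the multiset $\{\zeta_j\}$ is closed under conjugation and $\sum_j(\operatorname{Im}\zeta_j)^2\le Bn^2$.*

**Proof.** Subtract two consecutive instances of (7) with $p=0$ to obtain

$$\rho_jd_j-\rho_{j+1}d_{j+1}=q\big[(\gamma_j+\rho_{j+1}-\rho_j)r_j+\rho_jd_j\big],\qquad j\in J. \tag{9}$$

For the dual start, $J=\{1,\dots,k-1\}$ and $r_0=0$. For the primal start, $J=\{0,\dots,k-1\}$, with the convention $\rho_0=\gamma_0=0$. If $J$ is empty, then $P=1$ and there is nothing to prove.

Extend vectors $z\in\mathbb R^J$ by zero outside $J$, and let $(\nabla z)_j=z_j-z_{j-1}$ for $j\in J$. The left side of (9) and the bracket on its right side define real $J\times J$ matrices $H$ and $G$. The matrix $H$ is symmetric, and

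$$z^\top Hz=\sum_{j=1}^k\rho_j(z_j-z_{j-1})^2,\qquad G=D+R\nabla,$$

where $R=\operatorname{diag}(\rho_j)$ and $D=\operatorname{diag}(\gamma_j+\rho_{j+1}-\rho_j)$. In particular, $H$ is positive definite.

The matrix $H-qG$ is tridiagonal with superdiagonal $-\rho_{j+1}$. Comparing (9) with the recurrence for its leading principal minors gives

$$\det(H-qG)=\frac{r_k}{r_{\min J}}\prod_{j\in J}\rho_{j+1}.$$

Here $r_{\min J}$ equals $1$ for the primal start and $q/\rho_1$ for the dual start. Since $P(0)=1$, we conclude that

$$P(q)=\det(I-qQ),\qquad Q:=H^{-1/2}GH^{-1/2}.$$

Let the $\zeta_j$ be the eigenvalues of the real matrix $Q$.

The stepsizes enter only through the symmetric matrix $D$. Summing increments from $j$ to $k$ gives $\rho_jz_j^2\le Bn\,z^\top Hz$, so $\rho_j(H^{-1})_{jj}\le Bn$. Also $\|R^{1/2}\nabla H^{-1/2}\|\le1$. Hence

$$\left\|\tfrac12(Q-Q^\top)\right\|_F^2\le\|H^{-1/2}R\nabla H^{-1/2}\|_F^2\le\|H^{-1/2}R^{1/2}\|_F^2\le Bn^2 .$$

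In a Schur basis of $Q$, the diagonal of $\frac12(Q-Q^*)$ consists of the numbers $\mathrm i\operatorname{Im}\zeta_j$. The claim follows. □

We now turn the lower bound off the real axis into an upper bound on a disc. This step is in the spirit of Matsaev's theorem on entire functions [Lev96].

**Lemma 7.** *There is an absolute constant $C_1\ge1$ such that, if $|P(\omega\tau)|\le1$, then $|P(q)|\le e^{C_1\ell}$ for all complex $q$ with $|q|\le10\tau$.*

**Proof.** In this proof $C$ denotes absolute constants. By Lemma 5, $\log|P|+\ell$ is nonnegative and harmonic on $W$, and it is at most $\ell$ at $\omega\tau$. The domain $W/\tau$ is fixed, so Harnack's inequality gives $\log|P(\mathrm i\tau)|\le C\ell$.

Put $z_j:=\tau\zeta_j$. Lemma 6 gives $\sum_j(\operatorname{Im}z_j)^2\le240^{-2}$. We have $|1-\mathrm iz|^2=1+|z|^2+2\operatorname{Im}z$, and $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$. Thus

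$$2\log|1-\mathrm iz_j|\ge\log(1+|z_j|^2)+\frac{2\operatorname{Im}z_j}{1+|z_j|^2}-4(\operatorname{Im}z_j)^2 .$$

When we sum over $j$, the middle terms cancel in conjugate pairs. Therefore

$$\sum_j\log(1+|z_j|^2)\le C\ell. \tag{10}$$

Let $|\xi|\le10$. If $|z|\le1$, then $\log|1-\xi z|\le-\operatorname{Re}(\xi z)+50|z|^2$. If $|z|>1$, then $\log|1-\xi z|\le C\log(1+|z|^2)$. The number $a:=\sum_{|z_j|\le1}z_j$ is real, so (10) gives

$$\log|P(\tau\xi)|\le-a\operatorname{Re}\xi+C\ell. \tag{11}$$

At $\xi=\omega$ and $\xi=-\bar\omega$, the left side is at least $-\ell$ by Lemma 5. These points have real parts $1$ and $-1$, so $|a|\le C\ell$. Substituting this into (11) proves the lemma. □

The last lemma picks out finitely many cells, independently of the schedule. Let

$$N:=\lceil C_1\ell\rceil,\qquad t_j:=\tau j^2/N^2\qquad(1\le j\le N).$$

**Lemma 8.** *There is an absolute constant $c_0>0$ such that, for $0\le p\le\eta/\ell$,*

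$$\sum_{j=1}^Nj^2\,|P(\omega t_j,p)|^2\ge c_0 .$$

**Proof.** Put $m_j:=\min\{1,|P(\omega t_j,0)|\}$. We first show that $\sum_jm_j\ge\frac14$. This is clear if some $m_j=1$, so assume that all $m_j<1$.

Since $t_N=\tau$, Lemma 7 applies. The function $\varphi(s):=P(\omega\tau s)$ is then bounded by $e^N$ on $|s|\le9$. Let $\psi$ be its Taylor polynomial of degree $N-1$ at zero. Cauchy's estimates give $|\varphi-\psi|\le\frac98(e/9)^N$ on $[0,1]$. Lagrange interpolation gives

$$1=\psi(0)=\sum_{j=1}^Nw_j\,\psi(j^2/N^2),\qquad w_j=\prod_{l\ne j}\frac{l^2}{l^2-j^2}=\frac{2(-1)^{j-1}(N!)^2}{(N-j)!\,(N+j)!}.$$

Since $|w_j|\le2$ and $N\ge6$,

$$1\le2\sum_jm_j+\tfrac94N(e/9)^N\le2\sum_jm_j+\tfrac12 .$$

This proves $\sum_jm_j\ge\frac14$. By Cauchy-Schwarz, $\sum_jj^2m_j^2\ge\frac1{32}$.

It remains to pass from $0$ to $p$. By Lemma 5, $g(p):=\log|P(\omega t_j,p)|+\ell$ is nonnegative and harmonic on the disc $|p|<\eta$. For $|p|\le\eta/\ell$, Harnack's inequality gives

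$$g(p)\ge(1-2/\ell)\,g(0)\ge\min\{g(0),\ell\}-2 .$$

So $|P(\omega t_j,p)|\ge e^{-2}m_j$, and we can take $c_0=e^{-4}/32$. □

### 2.1 Proof of Theorem 1

From here on, $c$ and $C$ are positive constants that depend only on $B$.

**The instance.** For $\sigma=1,\dots,\lceil\log_2K\rceil$, take $n=2^\sigma$. Denote the corresponding parameters by $\eta_\sigma,\tau_\sigma,\ell_\sigma,N_\sigma$ and $t_{\sigma j}$. Then $\ell_\sigma\le N_\sigma\le C\sigma$.

For each $\sigma$ and each $j\le N_\sigma$, put $a_{\sigma j}:=1/(4\sigma j)$ and take two copies of the cell $(t_{\sigma j},0)$. Initialize them as in Lemma 4, with

$$(v^0,\lambda_0)=(0,-a_{\sigma j})\qquad\text{and}\qquad(v^0,\lambda_0)=(a_{\sigma j}\mathbf e,0).$$

Call these the dual copy and the primal copy. Form the direct sum of all copies. The first block collects all variables $v_1$, the second all $v_2$, and the third all $u$.

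The sum has at most $C\log^2K$ real variables. Its matrix has full row rank and norm at most $2$. Since $\|F\|^2\le3$,

$$\|(x^0,\lambda^0)\|^2\le5\sum_{\sigma,j}a_{\sigma j}^2\le\frac5{16}\left(\frac{\pi^2}6\right)^2<0.85 .$$

**The lower bound.** Fix $B$-tame penalties, real stepsizes, and $k\le K$. Choose $\sigma=\max\{1,\lceil\log_2k\rceil\}$, so that $n/2\le k\le n$.

Since $f=0$, dividing all penalties, stepsizes and multipliers by $\rho_1/B$ leaves the primal iterates unchanged. After this division (5) holds. Let $P_{\rm d}$ and $P_{\rm p}$ be the resulting polynomials for the dual and primal starts. The product $\lambda_0S_k$ is unchanged by the division, so we can compute it in the original units. There $S_k\ge k/(B\rho_k)$.

ADMM acts on each cell separately, and (4) is linear in the initial data. Using $\tau_\sigma k\ge1/(480B)$, the residual of the dual copy $(\sigma,j)$ has modulus

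$$a_{\sigma j}|\omega|\,t_{\sigma j}S_k\,|P_{\rm d}(\omega t_{\sigma j})|\ \ge\ \frac{c}{\rho_k\,\sigma N_\sigma^2}\ j\,|P_{\rm d}(\omega t_{\sigma j})|. \tag{12}$$

Using also $j\le N_\sigma$, the residual of the primal copy has modulus

$$a_{\sigma j}\sqrt{t_{\sigma j}}\,|P_{\rm p}(\omega t_{\sigma j})|=\frac{\sqrt{\tau_\sigma}}{4\sigma N_\sigma}|P_{\rm p}(\omega t_{\sigma j})|\ \ge\ \frac c{\sqrt k\,\sigma N_\sigma^2}\ j\,|P_{\rm p}(\omega t_{\sigma j})| .$$

Sum the squares over $j$ and apply Lemma 8 to both polynomials. Since $\sigma N_\sigma^2\le C\log^3(k+1)$, we obtain (2). □

### 2.2 Proof of Theorem 2

Use the same direct sum and starting point, but give the cells of scale $\sigma$ the curvature $p_\sigma:=\eta_\sigma/\ell_\sigma$. The objective is now $\phi_1(x_1)+\phi_2(x_2)$, where $\phi_1$ and $\phi_2$ are nonnegative quadratic forms. The origin is a primal-dual solution, with value $0$.

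Penalties in $[1,B]$ satisfy (5). In a cell of scale $\sigma$ we have $|r_k|^2\le2t\|v^k\|^2$ and $t\le\eta_\sigma/4$, so

$$\frac{p_\sigma}2\|v^k\|^2\ge\frac{|r_k|^2}{\ell_\sigma}.$$

For $1\le k\le K$, choose $\sigma$ as before. Inequality (12) holds with $P_{\rm d}(\cdot,p_\sigma)$ in place of $P_{\rm d}$. Lemma 8 therefore gives

$$\phi_1(x_1^k)+\phi_2(x_2^k)\ge\frac c{\ell_\sigma\sigma^2N_\sigma^4}\ge\frac c{\log^7K}. \tag{13}$$

The final bound also holds for $k=0$, because the primal copy $(1,1)$ contributes a positive constant.

Now pass to epigraph form. For $i=1,2$, add to block $i$ a scalar $\theta_i$ that does not appear in the linear constraints, and set

$$f_i(x_i,\theta_i):=\begin{cases}\theta_i&\text{if }\theta_i\ge\phi_i(x_i),\\+\infty&\text{otherwise.}\end{cases}$$

Start from $\theta_i^0=\phi_i(x_i^0)\le1/120$. The starting point still has norm at most $1$, and the origin is still a primal-dual solution.

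The iterates $x^k$ are unchanged, and $\theta_i^k=\phi_i(x_i^k)$. The new objective is linear on its convex domain. Its value at a convex combination of iterates is thus the same convex combination of the values in (13). □

### 2.3 Proof of Proposition 3

Let $\Pi_i$ be the orthogonal projection onto $(\operatorname{range}A_i)^\perp$, and let $T:=\Pi_3\Pi_2\Pi_1$. We use two known facts about such products on any Hilbert space:

$$\|T^k(I-\Pi_i)\|\le\frac C{\sqrt k},\qquad\sum_{k\ge1}k\,\|T^k(I-T)z\|^2\le C\|z\|^2. \tag{14}$$

The first is from [RZ23]. For the second, $T$ is a contraction with $\sup_kk\|T^k(I-T)\|<\infty$ [BS16], and every Hilbert space contraction with this property satisfies the stated inequality [LM14]. The constants can be taken to be absolute, since otherwise a direct sum of examples would violate (14).

Write $r^k=Ax^k$. The first estimate in (14) gives $\|T^kr^0\|\le C/\sqrt k$. With penalty $\rho$, one sweep acts by

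$$r^k+\lambda^{k-1}/\rho=T(r^{k-1}+\lambda^{k-1}/\rho).$$

If $\gamma_k=0$, then $r^k=T^kr^0+(T^k-I)\lambda^0/\rho$. This proves (a).

For (b), put $z^k:=r^k+\lambda^k$. A step $+1$ followed by a step $-1$ gives $z^2=Tz^0$ and $r^2=Tr^0-2T(I-T)z^0$. This is the cancellation found in [Gao], written in terms of residuals. By induction,

$$r^{2j}=T^jr^0-2jT^j(I-T)z^0 .$$

Now (14) yields $\sum_{j\ge1}\|r^{2j}\|^2/j\le C$. Comparing with the harmonic sum over $j\le K/2$ proves (b). □

### 2.4 Final remarks

The third block makes $\omega$ nonreal, and this is what produces (8). That inequality says that a slow mode can never shrink by more than a polynomial factor from an earlier value during the first $O(1/|q|)$ iterations. Its proof uses only that the stepsizes are real. Large growth caused by one group of steps therefore cannot be cancelled by later steps on that time scale, whatever their signs.

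The theorems do not contradict convergence on a fixed problem. The matrices in Theorem 1 become ill-conditioned as $K$ grows, and their iterates are not confined to a fixed bounded set. Rates that depend on an error-bound constant or on the diameter of the domain remain possible.

The results concern iteration (1) only. They do not cover correction steps, dual momentum, multiplier updates inside a sweep, or penalties that are not tame. We also have not determined the exact exponent in the complexity $\exp(\varepsilon^{-\Theta(1)})$ on linear systems. Our bounds place it between $1/3$ and $2$.

## References

- [Atk64] F. V. Atkinson. *Discrete and Continuous Boundary Problems*. Academic Press, 1964.
- [BS16] Catalin Badea and David Seifert. Ritt operators and convergence in the method of alternating projections. *Journal of Approximation Theory*, 205:133–148, 2016.
- [CHYY16] Caihua Chen, Bingsheng He, Yinyu Ye, and Xiaoming Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Mathematical Programming*, 155(1):57–79, 2016.
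- [Gao] Wenzhi Gao. Negative stepsizes also make multi-block ADMM converge. Blog post.
- [HCW+14] Mingyi Hong, Tsung-Hui Chang, Xiangfeng Wang, Meisam Razaviyayn, Shiqian Ma, and Zhi-Quan Luo. A block successive upper bound minimization method of multipliers for linearly constrained convex optimization. arXiv:1401.7079, 2014.
- [HL17] Mingyi Hong and Zhi-Quan Luo. On the linear convergence of the alternating direction method of multipliers. *Mathematical Programming*, 162:165–199, 2017.
- [HTY12] Bingsheng He, Min Tao, and Xiaoming Yuan. Alternating direction method with Gaussian back substitution for separable convex programming. *SIAM Journal on Optimization*, 22(2):313–340, 2012.
- [HY12] Bingsheng He and Xiaoming Yuan. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM Journal on Numerical Analysis*, 50(2):700–709, 2012.
- [HY15] Bingsheng He and Xiaoming Yuan. On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. *Numerische Mathematik*, 130(3):567–577, 2015.
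- [Lev96] B. Ya. Levin. *Lectures on Entire Functions*. American Mathematical Society, 1996.
- [LM14] Christian Le Merdy. $H^\infty$ functional calculus and square function estimates for Ritt operators. *Revista Matemática Iberoamericana*, 30(4):1149–1190, 2014.
- [LMZ15] Tianyi Lin, Shiqian Ma, and Shuzhong Zhang. On the sublinear convergence rate of multi-block ADMM. *Journal of the Operations Research Society of China*, 3:251–274, 2015.
- [RZ23] Simeon Reich and Rafał Zalas. Polynomial estimates for the method of cyclic projections in Hilbert spaces. *Numerical Algorithms*, 2023. arXiv:2205.13843.
- [SA25] Henry Shugart and Jason M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.
- [SLY20] Ruoyu Sun, Zhi-Quan Luo, and Yinyu Ye. On the efficiency of random permutation for ADMM and coordinate descent. *Mathematics of Operations Research*, 45(1):233–271, 2020.
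- [XW26] Kenan Xu and Xiangfeng Wang. AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block. arXiv:2608.14396, 2026.
- [XXS19] Peijun Xiao, Zhisheng Xiao, and Ruoyu Sun. Understanding limitation of two symmetrized orders by worst-case complexity. arXiv:1910.04366, 2019.
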